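# HOW MANY SAMPLED DAYS DOES A DAY-AHEAD BID NEED? MINIMAX RATES FOR JOINT POWER PROCUREMENT AND LOAD SCHEDULING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this work, we ask how accurately the optimal day-ahead bids can be learned from $n$ independent sampled days. We use the relaxed procurement and scheduling model of Wang et al., with a quadratic bidding cost and a net demand that is bounded but otherwise arbitrary. The usual $O(1/\sqrt n)$ guarantee on the cost locates the bids only to within $O(n^{-1/4})$. We show that, for every fixed set of loads, the sample average approximation achieves $O(n^{-1/2})$ uniformly over the demand distribution and is minimax optimal up to a logarithmic factor. We then classify all finite catalogues of positive integer load profiles by the worst-case root-mean-square bid error over $H$ hours. For one-slot loads, this error is of order $n^{-1/2}$ up to a factor $\sqrt{\log 2H}$. For constant-power loads with one common duration of at least two slots, it is of order $\min\{n^{-1/4},Hn^{-1/2}\}$. For every other catalogue, the factor $H$ becomes $e^{\Theta(H)}$, so in the worst case no method improves on $n^{-1/4}$ before it has seen exponentially many days.

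***Index Terms***— Day-ahead power procurement, deferrable loads, stochastic programming, sample complexity, minimax estimation

## 1. INTRODUCTION

A utility that buys power a day ahead knows its demand and renewable generation only through samples. Wang, Hong, Chang, Razaviyayn and Luo [1] formulated the joint choice of hourly bids and deferrable load schedules as a convex stochastic program. They solved it by a stochastic alternating direction method of multipliers (SADMM), which reads one sampled day per iteration and has an $O(1/\sqrt n)$ optimality gap.

In this paper, we study the error in the bids themselves, since these are what the utility submits to the market. With the quadratic cost used in [1], the objective is strongly convex in the bids but can be flat in the schedule. An $O(1/\sqrt n)$ gap then gives a bid error of only $O(n^{-1/4})$. Similar square-root stability bounds are classical for recourse problems [2], and stability has also been studied for power dispatch [3]. The Lipschitz bounds in [4, 5] lead to the rate $n^{-1/2}$, but they require quadratic growth or strong convexity of the expected recourse cost, which typically comes from a density bounded below. The local minimax theory in [6] and the recent iterate bounds for stochastic ADMM in [7] also rely on curvature. Such assumptions are restrictive when the net demand is bimodal, for instance when days are either clear or overcast. Sharp distribution-free results exist for the newsvendor problem [8], but they concern the cost of a single decision. To our knowledge, the distribution-free rate for the bids has not been determined.

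We show that the rate $n^{-1/2}$ needs no curvature from the distribution. Its worst-case constant depends on the shapes of the loads, and grows with the horizon in one of three ways: as $\sqrt{\log H}$, linearly, or exponentially (Theorem 1). We also show that the sample average approximation (SAA) is nearly minimax for each individual set of loads (Theorem 2). The upper bounds adapt the circuit exchange arguments of [9–11] and use total unimodularity for jobs of equal length, as in [12]. Theorem 2 follows the modulus of continuity approach of [13]. The main construction is a chain of loads that amplifies a statistically invisible change in the demand into a much larger change in the bids.

## 2. LOAD MODEL AND ESTIMATION PROBLEM

This section recalls the model of [1] and defines the minimax bid error.

### 2.1. Deferrable Loads

The horizon has $H$ hours of $m$ slots each; in [1], $H=24$ and $m=4$. Let $T=mH$, and let $h(t)$ be the hour containing slot $t$.

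A *profile* is a vector $\phi=(\phi_0,\dots,\phi_{L-1})$ of positive integers. A *load* has a profile, a real *rating* $w>0$, and a *window*, which is an interval of start slots from which it finishes within the horizon. As in [1], the integer constraint is relaxed. A schedule therefore splits $w$ into amounts $x_a\ge0$ over the starts $a$ in the window, and the load draws $\sum_a x_a\phi_{t-a}$ in slot $t$. A *population* is a finite, possibly empty, set of loads. We identify it with the polytope $Z\subset\mathbb R^T$ of its total load vectors.

Profiles come from a finite nonempty *catalogue*, which has one of three types:

- **Type I:** every profile has length one.
- **Type II:** all profiles are constant and have the same length $L\ge2$.
- **Type III:** every other catalogue.

### 2.2. Learning the Day-ahead Bids

Let $\omega\in[-1,1]^T$ be the uncontrollable demand minus the renewable generation. Its law $P$ is unknown, and its coordinates may be dependent. The problem of [1] is

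$$
\min_{p\ge0,\ s\in Z}\ J_P(p,s)=\frac12\sum_{h=1}^H\mu_hp_h^2+\sum_{t=1}^Tf_t(z_t),\qquad z=s-p\otimes\mathbf 1_m, \tag{1}
$$

where

$$
f_t(z)=\mathbb E\big[\pi_p(t)(z+\omega_t)^++\pi_s(t)(-z-\omega_t)^+\big].
$$

The *tariff* coefficients $\mu_h,\pi_p(t),\pi_s(t)$ are known and lie in $[1/\Lambda,\Lambda]$. Put $\sigma_t=\pi_p(t)+\pi_s(t)$.

If $(p,s)$ is optimal, strong convexity in $p$ gives, for all feasible $(p',s')$,

$$
J_P(p',s')\ge J_P(p,s)+|p'-p|_2^2/(2\Lambda). \tag{2}
$$

Hence the optimal bid $p(P)$ is unique.

A feasible pair $(p,s)$ is optimal if and only if there is a *price* $q\in\mathbb R^T$ with two properties. First, $(p,s)$ minimizes $\frac12\sum_h\mu_hp_h^2+q^Tz$ over the feasible set. Second, $q_t\in\partial f_t(z_t)$ for all $t$, that is,

$$
P(\omega_t>-z_t)\le\alpha_t\le P(\omega_t\ge-z_t),\qquad \alpha_t:=\frac{q_t+\pi_s(t)}{\sigma_t}. \tag{3}
$$

We measure bids in the root-mean-square norm $\|p\|=|p|_2/\sqrt H$ and define

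$$
R_n(Z)=\inf_{\hat p}\sup_P\mathbb E\|\hat p-p(P)\|,\qquad R_{n,H}=\sup_ZR_n(Z).
$$

Here $\hat p$ is any estimator based on $n$ independent samples of $\omega$, and $Z$ ranges over the populations built from the catalogue. The SAA estimator is $p(P_n)$, where $P_n$ is the empirical law.

## 3. MINIMAX RATES FOR THE BIDS

We state the two main results and then prove them.

**Theorem 1** *Fix $m$, $\Lambda$ and the catalogue. There are constants $c,C>0$, depending only on these, such that the following hold for all $n,H\ge1$ and every tariff.*

*For type I,*
$$
c\,n^{-1/2}\le R_{n,H}\le C\min\Big\{n^{-1/4},\sqrt{\log(2H)/n}\Big\},
$$
*and $R_{n,H}\ge c\sqrt{\log(2H)/n}$ whenever $n\ge H^2\log 2H$.*

*For type II,*
$$
c\min\{n^{-1/4},Hn^{-1/2}\}\le R_{n,H}\le C\min\{n^{-1/4},Hn^{-1/2}\}.
$$

*For type III,*
$$
c\min\{n^{-1/4},e^{cH}n^{-1/2}\}\le R_{n,H}\le C\min\{n^{-1/4},e^{CH}n^{-1/2}\}.
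$$

*SAA attains the upper bounds. The lower bounds hold even for laws whose marginals have densities at most $2$.*

In particular, the upper bounds do not depend on the number of loads, their ratings or their windows. The next result concerns each population separately.

**Theorem 2** *There is an absolute constant $C$ such that, for every population $Z$, every tariff and every $n$,*
$$
\sup_P\mathbb E\|p(P_n)-p(P)\|\le C\log(2nT)\,R_n(Z).
$$

In Sections 3.1 and 3.2, constants depend only on $m$, $\Lambda$ and the catalogue. We rescale constant profiles to all ones, absorbing the factor into the ratings.

### 3.1. Upper Bounds in Theorem 1

A *circuit* of a matrix is a nonzero kernel vector with minimal support. Every kernel vector is a sum of circuits, each of which agrees with it in sign wherever the circuit is nonzero [14]. By Cramer's rule, the nonzero entries of a circuit are proportional, up to sign, to minors of the matrix.

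**Lemma 1** *Write $Z=\{\Phi x: x\ge0,\ Sx=w\}$ with integer matrices $S$ and $\Phi$. Let $\kappa$ be the largest absolute minor of*
$$
M=\begin{bmatrix}S&0&0\\ \Phi&-I&-I\end{bmatrix}.
$$
*For two laws $P,\tilde P$, put $\Delta=p(\tilde P)-p(P)$ and*
$$
\epsilon_t=\sigma_t\sup_\xi|P(\omega_t>\xi)-\tilde P(\omega_t>\xi)|.
$$
*Then*
$$
\|\Delta\|^2\le\frac{2\Lambda}{H}\sum_t\epsilon_t,\qquad \|\Delta\|\le m\Lambda\kappa\sum_t\epsilon_t. \tag{4}
$$
*For type I, we also have $\|\Delta\|\le m\Lambda\max_t\epsilon_t$.*

*Proof.* Let $(p,x,z)$ and $(\tilde p,\tilde x,\tilde z)$ be optimal for the two laws. The function $f_t-\tilde f_t$ is $\epsilon_t$-Lipschitz, and its derivative vanishes outside $[-1,1]$. Apply (2) to each problem at the optimum of the other, and add. This gives $|\Delta|_2^2/\Lambda\le2\sum_t\epsilon_t$, which is the first bound.

For the second bound, let $u=\Delta\otimes\mathbf 1_m$. The vector $(\tilde x-x,\tilde z-z,u)$ lies in $\ker M$. Decompose it into circuits as above. Let $(y,d,0)$ be the sum of the circuits whose third block is zero, and put $r=\tilde z-z-d$.

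By sign agreement, $x+y$ and $\tilde x-y$ are feasible, and $d_tr_t\ge0$ for all $t$. Apply (2) for $P$ at the bid $\tilde p$ with schedule $\tilde x-y$, and for $\tilde P$ at the bid $p$ with schedule $x+y$. On adding, the bidding costs cancel:

$$
\frac{|\Delta|_2^2}{\Lambda}\le\sum_t\Big([f_t(z_t+r_t)-f_t(z_t)]-[\tilde f_t(z_t+d_t+r_t)-\tilde f_t(z_t+d_t)]\Big).
$$

Since $\tilde f_t$ is convex and $d_tr_t\ge0$, the second bracket is at least $\tilde f_t(z_t+r_t)-\tilde f_t(z_t)$. Therefore

$$
H\|\Delta\|^2\le\Lambda\sum_t\epsilon_t|r_t|. \tag{5}
$$

Every circuit contributing to $r$ has a nonzero third block. Each of its entries is thus at most $\kappa$ times the $\ell_1$ norm of that block in absolute value. These norms add up to $|u|_1$, so

$$
|r_t|\le\kappa|u|_1\le\kappa mH\|\Delta\|.
$$

With (5), this proves (4).

For type I, use one variable for each load and start, and one row of $S$ for each load. After negating these rows, $M$ is the incidence matrix of a directed graph with the row of a root node deleted. Its last two blocks are the arcs at the root. A circuit is a simple cycle, so its nonzero entries have equal magnitude and it uses at most two root arcs. Hence $|r|_1\le|u|_1$, and (5) gives the last claim. ∎

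It remains to bound $\kappa$.

For type II, let $x_a$ be the total rating started in slot $a$. By Hall's theorem, $x\ge0$ is feasible exactly when its sum is the total rating and, for every interval, its sum over that interval is at least the total rating of the loads whose windows lie inside it. Add a slack variable for each interval. On the columns $x_a$, every row of $M$ consists of consecutive ones. All other columns are signed unit vectors. Thus $M$ is totally unimodular and $\kappa=1$.

For any catalogue, use one variable for each load and start. Consider a nonsingular square submatrix of $M$. For each load whose row is present, subtract one of that load's columns from its other columns, and expand along the row. The remaining determinant has order at most $T$. Its columns are restrictions of unit vectors, shifted profiles, or differences of two shifts of a profile. Hadamard's inequality gives

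$$
\kappa\le\big(\sqrt2\max_\phi|\phi|_2\big)^T.
$$

Finally, take $\tilde P=P_n$. The Dvoretzky–Kiefer–Wolfowitz inequality [15] states that $\Pr(\epsilon_t>\sigma_t\xi)\le2e^{-2n\xi^2}$. Hence $\mathbb E\epsilon_t\le C/\sqrt n$ and $\mathbb E\max_t\epsilon_t\le C\sqrt{\log(2H)/n}$. Lemma 1 now gives all the upper bounds.

### 3.2. Lower Bounds in Theorem 1

We use Le Cam's method [16]. If the $n$-sample laws under $P$ and $P'$ are within total variation distance $1/2$, then

$$
R_n(Z)\ge\|p(P)-p(P')\|/4. \tag{6}
$$

The same holds if the second $n$-sample law is a mixture over laws $P'$ that share one optimal bid.

Call $(q,s)$ an *equilibrium* if $q\ge0$ and $s$ minimizes $q^Ts$ over $Z$. In other words, each load uses only its cheapest starts. Associate with it

$$
p_h=\frac1{\mu_h}\sum_{t:\,h(t)=h}q_t,\qquad z=s-p\otimes\mathbf 1_m.
$$

Then $p$ is the optimal bid for any law that satisfies (3).

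**Lemma 2** *Let $c_0=1/(4\Lambda^3)$. Consider two equilibria of the same population, both with $|q|_\infty,|z|_\infty\le c_0$, and let $\Delta q,\Delta z,\Delta p$ be their differences. Suppose that every slot satisfies*
$$
\text{(a)}\ \ \Delta z_t=\Delta q_t/\sigma_t\qquad\text{or}\qquad\text{(b)}\ \ |\Delta q_t|\le c_0/\sqrt n.
$$
*Then $R_n(Z)\ge\|\Delta p\|/4$, even for laws with marginal densities at most $2$.*

*Proof.* Label the equilibria by $\pm$, and let $\eta=1/(4\Lambda^2)$. The numbers $\alpha_t^\pm$ in (3) lie in $[\eta,1-\eta]$.

In a slot satisfying (a), the number $\beta_t=\alpha_t^\pm-z_t^\pm\in[0,1]$ is the same for both signs. Let $\omega_t$ be uniform on $[\beta_t-1,\beta_t]$, independently of everything else.

For the other slots, draw one hidden sign $X\in\{-1,1\}$ with mean $\pm1/(4\sqrt n)$. Given $X$, draw the $\omega_t$ independently. Each is uniform on $[1/2,1]$ with probability

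$$
\tfrac12(\alpha_t^++\alpha_t^-)+2\sqrt n\,(\alpha_t^+-\alpha_t^-)X,
$$

and uniform on $[-1,-1/2]$ otherwise. By (b), this probability lies in $[0,1]$. Its mean is $\alpha_t^\pm$.

Both laws satisfy (3) for their equilibria. They differ only through $X$, and the Kullback–Leibler divergence for $n$ copies of $X$ is at most $3/16$. Pinsker's inequality and (6) finish the proof. ∎

With no loads and two small constant prices differing by $c/\sqrt n$, Lemma 2 gives

$$
R_{n,H}\ge c/\sqrt n \tag{7}
$$

for every catalogue. We next treat types II and III by a single construction.

**Step 1: hubs.** Choose a main profile $\phi$ of length $L\ge2$ and a set $\mathcal I\subset\{1,\dots,L\}$ as follows.

1. For type II, take $\mathcal I=\{1\}$.
2. If some profile is not constant, take it as $\phi$, and let $\mathcal I=\{i\}$ with $1\le i<L$ and $\phi_i\ne\phi_{i-1}$.
3. Otherwise there are constant profiles of lengths $L'<L$. Take the longer one, and let $\mathcal I=\{L-L',L\}$.

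With $\phi_L=0$, put

$$
a=\sum_{i\in\mathcal I}\phi_i,\qquad b=\sum_{i\in\mathcal I}\phi_{i-1},\qquad g=\max\{a/b,\,b/a\}.
$$

Both $a$ and $b$ are positive. We have $g=1$ for type II and $g>1$ for type III.

A *hub* is a run of $L+1$ slots, labelled $0,\dots,L$. Each hub lies in the interior of its own *cell* of $h_0$ whole hours, where $h_0$ is a constant. A hub carries a price $u$ in slot $0$, a price $v$ on $\mathcal I$, and price zero elsewhere.

The main profile fits inside a hub at exactly two starts, which we call the left and right *terminals*. Their costs per unit rating are

$$
\phi_0u+av\qquad\text{and}\qquad bv. \tag{8}
$$

The two terminal costs can therefore be prescribed freely, and they determine $(u,v)$ linearly.

In case 3, each hub also gets a *short load* of length $L'$ with window $\{L-L',L-L'+1\}$. Changing its start moves consumption between the two slots of $\mathcal I$. Its two starts thus always cost the same.

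**Step 2: the chain.** Take hubs $0,1,\dots,3N$. Each has an entry terminal and an exit terminal:

- A *forward* hub has its entry on the left, and we put $(a_j,b_j)=(a,b)$.
- A *backward* hub has its entry on the right, and we put $(a_j,b_j)=(b,a)$.

The *gain* of hub $j$ is $g_j=b_j/a_j$. By (8),

$$
|u|\le C\,|\text{exit cost}-g_j\cdot\text{entry cost}|. \tag{9}
$$

Let hub $0$ be forward. Alternate the orientations for $1\le j\le N$, and again for $2N<j\le3N$. For $N<j\le2N$, choose an orientation with $g_j=g$. The products $G_j=g_1\cdots g_j$, with $G_0=1$, satisfy

$$
g^{-1}\le G_j\le g^{N+2}\ \ \text{for all }j,\qquad G_j\le g\ \ (j\le N),\qquad G_j\ge g^{N-2}\ \ (j>2N).
$$

Along the time axis, place first the forward hubs in increasing order of $j$, and then the backward hubs in decreasing order. For $1\le j\le3N$, let *link* $j$ be a load with the main profile. The two ends of its window are the exit of hub $j-1$ and the entry of hub $j$.

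If these two hubs have the same orientation, the window contains no other terminal. Otherwise, its other terminals are the exit of hub $j$ and those of the hubs with index greater than $j$.

Repeat the chain as many times as it fits in the horizon.

**Step 3: the first equilibrium.** Let the entry of hub $j$ cost $j/N$ and its exit cost $(j+1)/N$. The resulting hub prices are bounded.

Give all slots outside the hubs a large constant price. Every nonterminal start of the main profile covers such a slot, and $\phi$ is positive. We can therefore make all these starts cost at least $5$. Now the two ends of each link have equal cost, and every other start in its window costs at least $1/N$ more.

Add a constant to all prices so that they are at least $1$. This changes no comparison between starts. Give every load rating $2$, split equally between the two ends of its window. This is an equilibrium with $|q|_\infty,|z|_\infty\le C$.

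**Step 4: changing the prices.** Put $\Gamma_N=Ng^N$. For a small constant $c_1$, let

$$
\epsilon=c_1\min\{n^{-1/2},\Gamma_N^{-2}\},\qquad y_j=\epsilon\min\{j,N\}\,G_j.
$$

In each hub $j\ge1$, change $(u,v)$ so that the entry cost rises by $y_{j-1}$ and the exit cost by $y_j$. Both ends of link $j$ then rise by $y_{j-1}$, so they remain tied.

The price changes in hub $j$ are $O(\epsilon NG_j)$, and hence $O(c_1/N)$. For small $c_1$, all prices stay positive and the ends of each link remain its cheapest starts.

The quantity $y_j-g_jy_{j-1}$ equals $\epsilon G_j\le g\epsilon$ for $j\le N$, and vanishes for $j>N$. By (9), the change in $u$ is $O(\epsilon)$, and it is zero for $j>N$. Thus $\Delta q_t=O(\epsilon)$ in every slot outside the sets $\mathcal I$ of the hubs $j\ge1$.

For $j>2N$, only $v$ changes, and it rises by $y_j/b_j\ge c\epsilon\Gamma_N$. Some bid in each of these cells therefore rises by at least $c\epsilon\Gamma_N$. If at least one chain fits, there are at least $cH$ such cells, so

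$$
\|\Delta p\|\ge c\,\epsilon\Gamma_N. \tag{10}
$$

**Step 5: changing the schedule.** We enforce condition (a) on the set $\mathcal I$ of each hub $j\ge1$. It reads

$$
\Delta s_t=\Delta p_{h(t)}+\Delta q_t/\sigma_t,\qquad t\in\mathcal I, \tag{11}
$$

and its right side is $O(\epsilon NG_j)$.

Move an amount $\delta_j$ of link $j$ from the exit of hub $j-1$ to the entry of hub $j$, and put $\delta_{3N+1}=0$. The total load on $\mathcal I$ in hub $j$ changes by $a_j\delta_j-b_j\delta_{j+1}$. Summing (11) over $\mathcal I$ therefore determines the $\delta_j$ by backward recursion, with

$$
G_{j-1}\delta_j=G_j\delta_{j+1}+O(\epsilon NG_j^2).
$$

It follows that $|\delta_j|=O(\epsilon N^2g^{2N})=O(c_1)$.

In cases 1 and 2, $\mathcal I$ is a single slot, so (11) holds. In case 3, a further shift of size $O(c_1)$ in the short load makes (11) hold in both slots. For small $c_1$, all amounts stay nonnegative. We have obtained a second equilibrium.

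**Step 6: conclusion for types II and III.** Multiply all prices, ratings and schedules by a small constant. This preserves the equilibria and condition (a). It also ensures the size bounds of Lemma 2, and condition (b) in all remaining slots. By (10),

$$
R_{n,H}\ge c\min\{\Gamma_Nn^{-1/2},\Gamma_N^{-1}\}\qquad\text{whenever }(3N+1)h_0\le H.
$$

If no chain fits, then $H$ is bounded and (7) suffices. Otherwise, choose the largest $N$ that fits and has $\Gamma_N\le gn^{1/4}$. The bound is then at least $c\Gamma_Nn^{-1/2}$. Since $\Gamma_{N+1}\le2g\Gamma_N$, either $\Gamma_N\ge n^{1/4}/2$ or $N\ge cH$. This proves the lower bounds for types II and III.

**The logarithm for type I.** Let $n\ge H^2\log2H$ and $\epsilon=c_1\sqrt{\log(2H)/n}$, so that $T\epsilon\le mc_1$. Let $\alpha_t$ and $p^0$ correspond to the constant price $c_0$. Take one load whose window is the whole horizon and whose rating is $\sum_tp^0_{h(t)}$. At a constant price, every schedule of this load is cheapest.

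Under $P^0$, the slots are independent. Each $\omega_t$ is uniform on $[0,1/2]$ with probability $\alpha_t$, and uniform on $[-1,-1/2]$ otherwise. Then (3) holds with $z=0$, so $p(P^0)=p^0$.

For $1\le i\le T$, obtain $P^i$ by lowering $\alpha_i$ by $\epsilon/\sigma_i$. Take the constant price $c_0-\epsilon$ and set $z_t=-\epsilon/(2\sigma_t\alpha_t)$ for $t\ne i$. The total rating then forces $0\le z_i\le CT\epsilon$. For small $c_1$, the schedule is nonnegative and (3) holds for $P^i$. Hence all the laws $P^i$ share one optimal bid, at distance at least $c\epsilon$ from $p^0$.

By independence, the $\chi^2$ divergence of the uniform mixture of the $(P^i)^{\otimes n}$ from $(P^0)^{\otimes n}$ is at most $(e^{Cn\epsilon^2}-1)/T$. This is at most $1$ for small $c_1$, so the total variation distance is at most $1/2$. Now (6) completes the proof of Theorem 1. ∎

### 3.3. Proof of Theorem 2

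All constants here are absolute. Let $\theta(\alpha)=\arcsin\sqrt\alpha$, and define

$$
D(P,P')=\max_t\sup_\xi\big|\theta(P(\omega_t>\xi))-\theta(P'(\omega_t>\xi))\big|,
$$
$$
\Omega(\epsilon)=\sup\{\|p(P)-p(P')\|:D(P,P')\le\epsilon\}.
$$

**The error of SAA.** The optimal bid depends only on the marginals. Interpolating their survival functions linearly in the coordinate $\theta$ gives $\Omega(\delta)\le(1+\delta/\epsilon)\Omega(\epsilon)$.

The Kullback–Leibler divergence between Bernoulli laws whose $\theta$-values differ by $\xi$ is at least $-2\log\cos\xi\ge\xi^2$. By Chernoff's bound, an empirical frequency deviates by more than $\xi$ in the coordinate $\theta$ with probability at most $2e^{-n\xi^2}$.

Represent each $\omega_t$ as a monotone function of a uniform variable. Take a union bound over the $T$ slots and over $n+1$ probability levels equally spaced in $\theta$. Monotonicity controls the intermediate levels, so $\mathbb ED(P,P_n)\le C\sqrt{\log(2nT)/n}$.

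For $\epsilon=c/\sqrt{n\log2n}$, we conclude that

$$
\mathbb E\|p(P_n)-p(P)\|\le C\log(2nT)\,\Omega(\epsilon).
$$

It remains to show that $\Omega(\epsilon)\le4R_n(Z)$ when $c$ is small.

**Simplifying the marginals.** Let $D(P,P')\le\epsilon$, and take optimal data $(z,\alpha)$ and $(z',\alpha')$ as in (3). We may change the laws in any way that preserves (3). Fix a slot and drop its index. By (3), $\alpha>0$ implies $-z\le1$, and $\alpha<1$ implies $-z\ge-1$. The same holds with primes. Up to exchanging the two laws, there are two cases.

Suppose first that $z\le z'$ and $\alpha\le\alpha'$. Then one marginal serves for both laws. It has mass $\alpha$ at $1$, mass $1-\alpha'$ at $-1$, and any remaining mass at a point of $[-z',-z]\cap[-1,1]$. We draw such slots independently.

Suppose next that $z<z'$ and $\alpha>\alpha'$. Then

$$
P'(\omega>-z')\le\alpha'<\alpha\le P(\omega>-z'),
$$

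so $|\theta(\alpha)-\theta(\alpha')|\le\epsilon$. We use marginals on $\{-1,1\}$ with masses $\alpha$ and $\alpha'$ at $1$.

**Coupling the slots.** All slots of the second kind can be generated from one hidden variable $\Theta$. Under the first law, $\Theta$ has density $\sin2\xi$ on $[0,\pi/2]$. Under the second, it is shifted left by $\epsilon$.

If $\alpha'>\alpha$, the event $\{\Theta\le\theta(\alpha)\}$ has probability $\alpha$ under the first law and at least $\alpha'$ under the second. A suitable mixture of its indicator with an independent coin of bias $\alpha$ then has success probabilities exactly $\alpha$ and $\alpha'$. If $\alpha'<\alpha$, apply this to $1-\alpha$ and $1-\alpha'$, and take the complement.

The new laws differ only through $\Theta$. The squared Hellinger distance between its two densities is $O(\epsilon^2\log(1/\epsilon))$. Indeed, the points within $2\epsilon$ of the endpoints contribute $O(\epsilon^2)$, and elsewhere the squared derivative of $\sqrt{\sin2\xi}$ is at most $1/\sin2\xi$. For small $c$, the $n$-sample laws are therefore within total variation distance $1/2$, and (6) finishes the proof. ∎

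## 4. EXAMPLES AND DISCUSSIONS

We first show that a single fixed appliance can force the slow rate. Let $m=4$, and take one load with profile $(2,1)$, window $\{1,\dots,T-1\}$, and a small rating depending only on $\Lambda$. We claim that

$$
\inf_{\hat p}\sup_P\mathbb E|\hat p-p(P)|_2\ge c\min\{n^{-1/4},2^Tn^{-1/2}\}, \tag{12}
$$

where $c$ also depends only on $\Lambda$. For the $96$ slots of [1], the two terms cross at $n=2^{384}$.

To prove (12), let $K\le T$ be the largest multiple of $4$ with $2^K\le16n^{1/4}$. Use price $1$ up to slot $K$ and price $2$ afterwards. Split a unit rating over the cheapest starts $a<K$ so that $x_a\ge2^{-a}$. For $t\le K$, put

$$
\Delta q_t=\epsilon(-2)^t,\qquad \epsilon=c_1\min\{n^{-1/2},4^{-K}\}.
$$

The cost $2q_a+q_{a+1}$ of each start $a<K$ is unchanged, while the bid of hour $K/4$ moves by at least $c\epsilon2^K$.

Condition (a) in the slots $3,\dots,K$ prescribes values $2\Delta x_t+\Delta x_{t-1}=O(\epsilon2^t)$. Solve backwards from $\Delta x_K=0$, and choose $\Delta x_1$ to preserve the rating. This gives $|\Delta x_a|=O(\epsilon4^K2^{-a})$, which is feasible for small $c_1$. After scaling as in Step 6, Lemma 2 yields (12).

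We next show that SADMM can miss the fast rate even without deferrable loads. Let $H=1$, $\mu_1=m$ and $\pi_p=\pi_s=1$. Let all slots share one demand $\omega$, equal to $1$ with probability $3/4$ and uniform on $[-1/2,1/2]$ otherwise. The optimal bid is $1/2$.

Run Algorithm 1 of [1] on the constraint $z+p\mathbf 1_m=0$, with $z\in[-3/4,-1/4]^m$ and $p\in[0,1]$. Use $\rho=1$ and the prescribed steps $\gamma_k=\min\{1/2,(k+1)^{-1/2}\}$, and start at the primal-dual optimum. All slots remain identical, with $\lambda^k=p^k$ and $2p^{k+1}=p^k-z^{k+1}$. The error $e_k=z^k+1/2$ obeys

$$
e_{k+1}=\operatorname{Proj}_{[-1/4,1/4]}(e_k-\gamma_kY_k),\qquad Y_k=\operatorname{sign}(z^k+\omega^k)+z^k.
$$

Here $1/4\le|Y_k|\le7/4$ and $\mathbb E[Y_k\mid e_k]=(5e_k+|e_k|)/4$. Expanding powers gives

$$
\mathbb Ee_{k+1}^2\le(1-2\gamma_k)\mathbb Ee_k^2+C\gamma_k^2,\qquad
\mathbb Ee_{k+1}^4\le(1-4\gamma_k)\mathbb Ee_k^4+C\gamma_k^2\mathbb Ee_k^2+C\gamma_k^3.
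$$

Thus $\mathbb Ee_k^2=O(\gamma_k)$ and $\mathbb Ee_k^4=O(\gamma_k^2)$. The projection therefore acts with probability $O(\gamma_k^2)$, and it moves the iterate by $O(\gamma_k)$. It follows that

$$
\mathbb Ee_{k+1}^2\ge(1-3\gamma_k)\mathbb Ee_k^2+\gamma_k^2/16-O(\gamma_k^3).
$$

For large $k$, this gives $\mathbb Ee_k^2\ge c\gamma_k$, and then Hölder's inequality gives $\mathbb E|e_k|\ge c\sqrt{\gamma_k}$. Summation by parts in the recursion also gives $\sum_{k\le n}\mathbb EY_k=O(\sqrt n)$. For large $n$, the averaged bid $\hat p^n$ of [1] therefore satisfies

$$
\mathbb E\hat p^n-\frac12=\frac1{5(n+1)}\sum_{k\le n}\mathbb E|e_k|+O(n^{-1/2})\ge c\,n^{-1/4}.
$$

This is the familiar bias of averaged stochastic gradients when the mean gradient is nonlinear. By Theorem 1, SAA on the same $n$ days has error $O(n^{-1/2})$.

In summary, the optimal bids can always be learned at the rate $n^{-1/2}$, but the load profiles determine how many days pass before that rate applies. The lower bounds also bound the cost. By (2), a bid error $\delta$ loses at least $\delta^2/(2\Lambda)$ per hour, even if the schedule is afterwards chosen with full knowledge of $P$. Our results concern the relaxed problem (1). The exact exponent for a given type III catalogue, the logarithmic factor for type I when $n<H^2\log2H$, and the classification of profiles with idle slots remain open.
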